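\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\GME}{C_{\operatorname{GME}}}
\newcommand{\Dg}{\Delta_{\mathrm{GME}}}
\newcommand{\Dw}{\Delta_{\mathrm{weak}}}
\newcommand{\Ds}{\Delta_{\mathrm{strict}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lab}{lab}
\DeclareMathOperator{\sign}{sign}

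\title{The Optimal Latent Dimension of Weakly and Strictly\\ Geometry-Preserving Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent generative models rely on an encoder that maps a data manifold to a low-dimensional space. The geometry-preserving encoder/decoder framework asks this encoder to preserve ambient distances. To make the requirement easier to meet, it relaxes the bi-Lipschitz condition first to a weak form with additive slack, and then to an average, the Gromov-Monge embedding (GME) cost. In this paper, we ask how many latent dimensions these relaxations save. For $m$-dimensional manifolds of smoothness $k$ and latent dimension $d$, we show that the optimal weak distortion and the square root of the optimal GME cost both have worst-case order $d^{-1/2-2k/m}$. The optimal strict distortion has the same order when $k>2$, is larger by a factor of exact order $(\log d)^{4/m}$ when $k=2$, and is larger by at least a power of $d$ when $k<2$. In particular, the optimal dimension for $(1+\epsilon)$-bi-Lipschitz embeddings of manifolds with given bounds on reach and volume is of order $\epsilon^{-2m/(m+8)}\log^{8/(m+8)}(1/\epsilon)$. This improves on the order $\epsilon^{-2}$ given by random projections, and the lower bound holds for all nonlinear maps.
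\end{abstract}

\section{Introduction}\label{sec:intro}

A latent generative model compresses data with an encoder, learns the compressed distribution, and returns to the data space with a decoder. The generative step becomes cheaper as the latent dimension $d$ decreases, so one wants the smallest $d$ for which the encoder is still faithful.

The Geometry-Preserving Encoder/Decoder (GPE) framework of Lee, O'Neill, Zou, Calder and Lerman \cite{gpe} measures faithfulness by ambient pairwise distances on the data manifold $\M\subset\R^D$. Its ideal encoder is $\alpha$-bi-Lipschitz with $\alpha$ near $1$. Since this may be unattainable, the framework follows \cite{gme} and relaxes the requirement twice. The \emph{weak} bi-Lipschitz condition tolerates additive errors, and so ignores the smallest scales. The Gromov-Monge embedding (GME) cost imposes the weak condition only on average.

Both relaxations enlarge the set of admissible encoders, and both give something up: a weakly bi-Lipschitz encoder need not be injective, so it may have no exact decoder. It is natural to ask what is gained in return. \emph{Does a weakly geometry-preserving encoder need fewer latent dimensions than a strictly geometry-preserving one?} We find that the answer depends on the smoothness of the manifold, and that it changes exactly at bounded curvature.

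We make the following contributions.
\begin{itemize}
\item For $m$-dimensional manifolds of smoothness $k>1$, we determine the optimal weak distortion and the optimal GME cost up to constants, uniformly in $D$. In the worst case, averaging saves only a constant factor (Sections~\ref{sec:encoder} and~\ref{sec:lower-gme}).
\item We construct a nonlinear correction that makes the encoder strictly bi-Lipschitz and uses no further latent coordinates. Its distortion exceeds the weak optimum by a constant factor for $k>2$, and by a factor of order $(\log d)^{4/m}$ for $k=2$ (Section~\ref{sec:upper}).
\item We prove that every encoder must lose this logarithmic factor for $k=2$, and a power of $d$ for $k<2$ (Section~\ref{sec:lower-strict}).
\item As a consequence, we determine the optimal dependence on $\epsilon$ in the problem of embedding manifolds of bounded reach and volume with distortion $1+\epsilon$ (Corollary~\ref{cor:reach}).
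\end{itemize}

\subsection{Related works}

\subsubsection{Low-distortion embeddings of manifolds}
Random projections preserve all ambient distances on a manifold of bounded reach and volume \cite{bw,clarkson,ew,dirksen}. For fixed geometric parameters, the resulting dimension is at best of order $\epsilon^{-2}$. Iwen, Schmidt and Tavakoli \cite{ist} prove a lower bound for arbitrary maps. It addresses the dependence on reach and volume, but stays bounded as $\epsilon\to0$. To our knowledge, the true dependence on $\epsilon$ has not been determined. Data-adapted linear maps are computed in \cite{numax}, and \cite{diffred} keeps the leading principal components while projecting the residual at random. We use a splitting of the latter kind. Preserving \emph{geodesic} distances is a different problem, for which Nash-type constructions give a dimension independent of $\epsilon$ \cite{verma}.

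\subsubsection{Optimal dimension reduction for finite sets}
For $n$ points, the lower bounds of Larsen and Nelson \cite{ln} and of Alon and Klartag \cite{ak} were recently matched by Jain \cite{jain}, who reduces rank by a matrix version of the Lovett--Meka walk \cite{lm}. The linear part of our encoder is Jain's construction, run with a different tolerance for each constraint. For general finite sets, the order $\epsilon^{-2}$ is necessary even for average distortion \cite{bfl}. Our lower bound on the GME cost is a rank argument in the manner of \cite{alon}, and our strict lower bound uses the counting strategy of \cite{ln,ak}.

\subsubsection{Multiscale analysis and discrepancy}
Combining discrepancy with geometric approximation to improve on $\epsilon^{-2}$ in fixed dimension is familiar from the approximation of zonoids \cite{matousek}. Our nonlinear correction is modeled on Bony's paraproduct \cite{bony}. The exact logarithmic factor comes from two classical tools. The upper bound uses a Carleson estimate for wavelet coefficients \cite{meyer}. The lower bound uses a Riesz product of the type introduced by Hal\'asz \cite{halasz} and used by Temlyakov \cite{temlyakov} for Talagrand's small ball inequality \cite{talagrand}.

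\subsection{Structure of the paper}
Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:main} states the main results. Section~\ref{sec:encoder} constructs the encoder, and Section~\ref{sec:upper} bounds its strict distortion. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} describes what remains open. Three auxiliary statements are proved in the appendix.

\section{Notation}\label{sec:notation}

Fix an integer $m\ge1$ and a real number $k>1$. Write $k=k'+k''$ with $k'$ an integer and $0<k''\le1$. For a map $f$ between Euclidean spaces, $\|f\|_{\mathcal H^k}$ is the maximum of the supremum norms of $f,\nabla f,\dots,\nabla^{k'}f$ and the $k''$-H\"older constant of $\nabla^{k'}f$. Thus $k=2$ means a Lipschitz first derivative. Vectors carry the Euclidean norm, and derivatives carry the induced operator norms.

\begin{definition}[Manifolds of smoothness $k$]\label{def:class}
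Fix $r_0,N_0,\Lambda>0$. The class $\MM^k$ consists of the closed $m$-dimensional $C^1$ submanifolds $\M\subset\R^D$, with $D$ arbitrary, that are covered by at most $N_0$ balls $B(p_\nu,r_0)$, $p_\nu\in\M$, with the following property. Inside $B(p_\nu,4r_0)$, the manifold coincides with a graph
\[
\{p_\nu+\xi+F_\nu(\xi):\xi\in U_\nu\},
\]
where $U_\nu$ is an $m$-dimensional subspace and $F_\nu:U_\nu\to U_\nu^\perp$ satisfies $\|F_\nu\|_{\mathcal H^k}\le\Lambda$.
\end{definition}

Our upper bounds hold for all values of the parameters. For the lower bounds, the class must contain the examples of Section~\ref{sec:lower}. We therefore assume $r_0\le r_*$, $\Lambda\ge\Lambda_*$ and $N_0\ge\Lambda_*r_0^{-m}$, where $r_*$ and $\Lambda_*$ depend only on $m$ and $k$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ may depend on $m,k,r_0,N_0,\Lambda$, but never on $D$, $d$ or $\M$. We always take $d$ larger than such a constant.

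The case $k=2$ is the usual setting of bounded reach and volume. A closed smooth manifold of reach at least $\tau$ is, within distance $c\tau$ of each point, a graph over the tangent space with second derivatives at most $C/\tau$, where $c$ and $C$ do not depend on $D$ \cite{nsw,fmn}. A volume bound then limits the number of balls needed to cover it, so it belongs to a class $\MM^2$. Conversely, members of $\MM^2$ have volume $\lesssim1$ and satisfy $\operatorname{dist}(x'-x,\mathcal T_x\M)\lesssim\|x-x'\|^2$. By Federer's criterion \cite[Theorem 4.18]{federer}, their reach is $\gtrsim1$.

\section{Weak and Strict Geometry Preservation}\label{sec:main}

We recall the three notions from \cite{gpe}. For $\alpha\ge1$, an encoder $T:\M\to\R^d$ is (strictly) \emph{$\alpha$-bi-Lipschitz} if
\[
\alpha^{-1}\|x-x'\|\le\|T(x)-T(x')\|\le\alpha\|x-x'\|\qquad\text{for all }x,x'\in\M,
\]
and \emph{weakly $\alpha$-bi-Lipschitz} if
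\[
\alpha^{-2}\le\frac{1+\|T(x)-T(x')\|^2}{1+\|x-x'\|^2}\le\alpha^2\qquad\text{for all }x,x'\in\M.
\]
For a distribution $\mu\in\mathbb P(\M)$, the GME cost is
\[
\GME(T,\mu)=\E_{(x,x')\sim\mu^2}\left[\log^2\frac{1+\|T(x)-T(x')\|^2}{1+\|x-x'\|^2}\right].
\]

\begin{definition}[Optimal distortions]
With $T$ ranging over all measurable maps $\M\to\R^d$, define
\begin{align*}
\Ds(d)&=\sup_{\M\in\MM^k}\ \inf\{\alpha-1:\text{some $T$ is $\alpha$-bi-Lipschitz}\},\\
\Dw(d)&=\sup_{\M\in\MM^k}\ \inf\{\alpha-1:\text{some $T$ is weakly $\alpha$-bi-Lipschitz}\},\\
\Dg(d)&=\sup_{\M\in\MM^k}\ \sup_{\mu\in\mathbb P(\M)}\ \inf_T\ \GME(T,\mu)^{1/2}.
\end{align*}
\end{definition}

The strict condition implies the weak one, which in turn gives $\GME\le4\log^2\alpha$. Hence
\begin{equation}\label{eq:order}
\tfrac12\Dg(d)\le\Dw(d)\le\Ds(d).
\end{equation}
The main theorem measures the gaps in these inequalities.

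\begin{theorem}[Optimal distortion in latent dimension $d$]\label{thm:main}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $k>1$, we have $\Dg(d)\asymp\Dw(d)\asymp d^{-1/2-2k/m}$.
\item If $k>2$, then $\Ds(d)\asymp d^{-1/2-2k/m}$.
\item If $k=2$, then $\Ds(d)\asymp d^{-1/2-4/m}(\log d)^{4/m}$.
\item If $1<k<2$, then $\Ds(d)\gtrsim d^{-1/2-2k/m}\,d^{(2-k)/(500m)}$.
\end{enumerate}
\end{theorem}

The theorem follows from \eqref{eq:order}, the upper bounds in Theorems~\ref{thm:weak}, \ref{thm:smooth} and~\ref{thm:critical}, and the lower bounds in Theorems~\ref{thm:lower-gme} and~\ref{thm:lower-strict}. We state the upper bounds for squared distances. This suffices because, for $\epsilon\le1/2$, a relative error of at most $\epsilon$ in all squared distances makes $T$ a $(1+\epsilon)$-bi-Lipschitz map, and an absolute error of at most $\epsilon$ makes it weakly so.

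\begin{corollary}[Manifolds of bounded reach and volume]\label{cor:reach}
Fix $m$, $\tau$ and $V_0$. Let $d(\epsilon)$ be the least $d$ such that every closed smooth $m$-dimensional manifold with reach at least $\tau$ and volume at most $V_0$, in any $\R^D$, has a $(1+\epsilon)$-bi-Lipschitz encoder into $\R^d$. For all small $\epsilon$,
\[
d(\epsilon)\le C(m,\tau,V_0)\,\epsilon^{-\frac{2m}{m+8}}\Bigl(\log\frac1\epsilon\Bigr)^{\frac{8}{m+8}}.
\]
If $V_0/\tau^m$ exceeds a constant depending only on $m$, then a lower bound of the same order holds.
\end{corollary}

\begin{proof}
Solve for $d$ in Theorem~\ref{thm:main}(iii) and use the comparison of classes in Section~\ref{sec:notation}. The examples in Theorem~\ref{thm:lower-strict} have reach and volume controlled in terms of $m$, and rescaling does not change strict distortion. They can be made smooth by mollifying the function whose graph they are. This preserves the $\mathcal H^2$ bound and changes all distances by a factor arbitrarily close to $1$.
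\end{proof}

\begin{remark}[Exact decoding]
By Kirszbraun's theorem, the inverse of an $\alpha$-bi-Lipschitz encoder extends to an $\alpha$-Lipschitz decoder $S:\R^d\to\R^D$. This decoder has zero reconstruction error, and $W_1(\mu,S_\#\zeta)\le\alpha W_1(T_\#\mu,\zeta)$ for every generated latent distribution $\zeta$. For $k\ge2$, Theorem~\ref{thm:main} shows that this guarantee costs at most a polylogarithmic factor in the worst-case latent dimension.
\end{remark}

\begin{remark}
Theorem~3 of \cite{gpe} obtains a weak encoder by random projection. The dimension displayed there is logarithmic in $1/(\alpha-1)$, but its proof yields a further factor of order $(\alpha-1)^{-2}$. Theorem~\ref{thm:main}(i), whose examples have $D=O(d)$, shows that a bound uniform over $\MM^k$ must contain a power of $1/(\alpha-1)$. The optimal power is $2m/(m+4k)$.
\end{remark}

\section{Construction of the Encoder}\label{sec:encoder}

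We expand the manifold into localized pieces at all scales, and keep the coarse scales exactly. A linear map compresses the remaining pieces and is most accurate on the pairs of pieces that matter most. A nonlinear correction then removes the leading interaction between each small piece and the larger pieces around it.

\subsection{Linear dimension reduction with priorities}

The following proposition extends Jain's rank reduction \cite{jain} to unequal tolerances. A small weight means a high priority. The proof is in Appendix~\ref{app:priority}.

\begin{proposition}\label{prop:priority}
Let $V\subset\R^D$ be a subspace with $\dim V\le d/2$. Consider a countable indexed family of pairs $(a,b)$ of vectors in $\R^D$, each with a weight $w>0$, and suppose that
\begin{equation}\label{eq:count}
\#\{\text{pairs with }w\le t\}\le Kd^2(t+t^{m+1})\qquad\text{for all }t>0.
\end{equation}
Then there is a linear map $A:\R^D\to\R^d$ whose error form $E(a,b)=\langle Aa,Ab\rangle-\langle a,b\rangle$ vanishes whenever one argument lies in $V$, and which satisfies
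\[
|E(a,b)|\le Cd^{-1/2}\varphi(w)\|a\|\|b\|,\qquad\varphi(w):=\mathbf 1_{\{w>c\}}\log^\gamma(2+w),
\]
for every pair in the family. Here $\gamma>0$ is absolute, and $c,C>0$ depend only on $K$ and $m$.
\end{proposition}

The function $\varphi$ is nondecreasing and satisfies $\varphi(w)\lesssim w^2$. Moreover,
\begin{equation}\label{eq:lacunary}
\sum_i w_i^{-2}\varphi(w_i)\lesssim1\qquad\text{whenever }w_{i+1}\ge\sqrt2\,w_i>0\text{ for all }i.
\end{equation}

\subsection{A multiscale expansion of the manifold}

Next we expand the identity map of $\M$ in wavelets. The coefficients are vectors in $\R^D$, and all bounds are independent of $D$. The proof is in Appendix~\ref{app:wavelet}.

\begin{lemma}\label{lem:wavelet}
Let $\M\in\MM^k$. There are subspaces $U\subset V\subset\R^D$ with $\dim U\lesssim1$ and $\dim V\le d/2$, a scale $h\asymp d^{-1/m}$, and finite index sets $\I_0,\I_1,\dots$ with the following properties. Each $I\in\I_i$ has a scale $h_I=h_i:=2^{-i}h$, a vector $c_I\in\R^D$, a point $p_I\in\M$, and a function $\psi_I\in C^3(\R^D)$, such that:
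\begin{enumerate}[label=\textup{(\alph*)}]
\item $\|c_I\|\lesssim h_I^k$, and $x-\sum_Ic_I\psi_I(x)\in V$ for all $x\in\M$.
\item $\|\nabla^l\psi_I\|\lesssim h_I^{-l}$ on $\R^D$ for $0\le l\le3$, and $\M\cap\supp\psi_I\subset B(p_I,C_0h_I)$, where $1\le C_0\lesssim1$. At points of $\M$, the gradient of $\psi_I$ and the range of its Hessian lie in $U$.
\item For a ball of radius $s\ge h_i$, the number of $I\in\I_i$ with $p_I$ in the ball is $\lesssim(\min\{s,1\}/h_i)^m$.
\end{enumerate}
If $k=2$ and $a_I:=\|c_I\|/h_I^2$, then also, for all $x\in\M$, $i\ge0$ and $s>0$:
\begin{enumerate}[label=\textup{(\alph*)},start=4]
\item $\bigl\|\sum_{h_I\ge h_i}c_I\nabla^2\psi_I(x)\bigr\|\lesssim1$.
\item $\sum_{h_I\le s,\ \|p_I-x\|\le s}a_I^2h_I^m\lesssim\min\{s,1\}^m$.
\end{enumerate}
\end{lemma}

We write $i$ and $j$ for the levels of $I$ and $J$. We say that $I$ \emph{touches} $x\in\M$ if $x\in\supp\psi_I$, and we define
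\[
I\succ J\iff h_I\ge h_J\ \text{ and }\ \|p_I-p_J\|\le4C_0h_I.
\]
If $I$ and $J$ touch a common point and $h_I\ge h_J$, then $I\succ J$. By (b) and (c), each level contains $O(1)$ indices that touch a given point, and $O(1)$ indices $I\succ J$ for a given $J$. Finally, set
\[
s_{IJ}=\min\bigl\{1,\max\{h_I,h_J,\|p_I-p_J\|\}\bigr\},\qquad E_{IJ}=E(c_I,c_J).
\]
For two points $x,x'\in\M$ we write $v=x-x'$, $r=\|v\|$ and $\delta f=f(x)-f(x')$. For any map $A$ given by Proposition~\ref{prop:priority} with this $V$, part (a) yields
\begin{equation}\label{eq:linear-error}
\|Av\|^2-r^2=E(v,v)=\sum_{I,J}E_{IJ}\,\delta\psi_I\,\delta\psi_J.
\end{equation}

\subsection{A linear weak encoder}

For the weak condition, no correction is needed.

\begin{theorem}\label{thm:weak}
For every $k>1$ and $\M\in\MM^k$, there is a linear map $A:\R^D\to\R^d$ with
\[
\bigl|\|Ax-Ax'\|^2-\|x-x'\|^2\bigr|\lesssim d^{-1/2-2k/m}\qquad\text{for all }x,x'\in\M.
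\]
\end{theorem}

\begin{proof}
Give the pair $(c_I,c_J)$ the weight
\begin{equation}\label{eq:weights1}
w_{IJ}=2^{i+j}(1+i+j)^3s_{IJ}.
\end{equation}
By (c), the number of pairs of levels $(i,j)$ with $s_{IJ}\le s$ is $\lesssim h_i^{-m}(s/h_j)^m$. This also holds for $s<h_j$, when there are no such pairs. So the number with $w_{IJ}\le t$ is $\lesssim d^2t^m(1+i+j)^{-3m}$. Summing over $i$ and $j$ gives \eqref{eq:count}. Proposition~\ref{prop:priority} now provides $A$ with
\begin{equation}\label{eq:crude}
|E_{IJ}|\lesssim d^{-1/2}(h_ih_j)^k(1+i+j)^\gamma.
\end{equation}
Each pair of levels contributes $O(1)$ nonzero terms to \eqref{eq:linear-error}, and $|\delta\psi_I|\lesssim1$. Hence the sum is $\lesssim d^{-1/2}h^{2k}$.
\end{proof}

\subsection{The nonlinear correction}

For the strict condition, we must compare \eqref{eq:linear-error} with $r^2$. The difficult terms have $I\succ J$ and $h_J\ll h_I$, since $\delta\psi_I\,\delta\psi_J$ can then be as large as $r^2/(h_Ih_J)$. However, $\psi_I$ is almost affine near $p_J$, so a small displacement in the direction of its gradient cancels the main part of such a term. Given $A$, we therefore define
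\begin{equation}\label{eq:encoder}
T(x)=A\bigl(x+\phi(x)\bigr),\qquad\phi(x)=-\sum_{h_I>h_J}E_{IJ}\,\psi_J(x)\,\nabla\psi_I(p_J).
\end{equation}
Only pairs with $I\succ J$ contribute to $\phi$. The series converges absolutely on $\M$ by (a) and (b), and its values lie in $U$.

\section{Strict Distortion of the Corrected Encoder}\label{sec:upper}

In this section, we bound the relative error of the encoder \eqref{eq:encoder}. We first show that the correction improves the factor $r^2/(h_Ih_J)$ to $r^2/h_I^2$. For $h_I\ge h_J$, put
\[
R_{IJ}=\delta\psi_I-\langle\nabla\psi_I(p_J),v\rangle,\qquad
Q_{IJ}=\begin{cases}\delta\psi_I\,\delta\psi_J,&h_I=h_J,\\ 2R_{IJ}\,\delta\psi_J,&h_I>h_J.\end{cases}
\]
We call such an ordered pair \emph{near} if $I\succ J$, and \emph{far} otherwise.

\begin{lemma}\label{lem:identity}
The encoder \eqref{eq:encoder} satisfies
\begin{equation}\label{eq:identity}
\|T(x)-T(x')\|^2-r^2=\sum_{h_I\ge h_J}E_{IJ}Q_{IJ}+\|\delta\phi\|^2,
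\end{equation}
and each pair of levels contributes $O(1)$ nonzero terms. Furthermore:
\begin{enumerate}[label=\textup{(\roman*)}]
\item For a near pair, $|Q_{IJ}|\lesssim r^2/h_I^2$.
\item For a far pair, $|Q_{IJ}|\lesssim1$. If $Q_{IJ}\ne0$, then one of $I,J$ touches $x$, the other touches $x'$, and $s_{IJ}\le2r$.
\item If $k\ge2$ and \eqref{eq:crude} holds for all near pairs, then $\|\delta\phi\|^2\lesssim d^{-1/2}h^{2k}r^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\delta\phi\in V$, we have $\|A(v+\delta\phi)\|^2=\|v+\delta\phi\|^2+E(v,v)$. Inserting \eqref{eq:linear-error} and the definition of $\phi$ gives \eqref{eq:identity}. In a nonzero term, $J$ touches $x$ or $x'$, and $I$ touches $x$, $x'$ or $p_J$. This leaves $O(1)$ terms for each pair of levels.

(i) Let $\bar r=r+h_J$. By (b), $|\delta\psi_J|\lesssim\min\{1,r/h_J\}\lesssim r/\bar r$. If $\delta\psi_J\ne0$, then the segment from $x'$ to $x$ lies within $O(\bar r)$ of $p_J$, and so $|R_{IJ}|\lesssim r\bar r/h_I^2$. This proves the claim when $h_I>h_J$. When the scales are equal, it follows from the gradient bounds.

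(ii) For a far pair, $\nabla\psi_I(p_J)=0$, so $Q_{IJ}$ is $\delta\psi_I\,\delta\psi_J$ or twice this. The two indices cannot touch a common point. If $Q_{IJ}\ne0$, we therefore have $\|p_I-p_J\|\le r+2C_0h_I\le r+\frac12\|p_I-p_J\|$. Hence $s_{IJ}\le\|p_I-p_J\|\le2r$.

(iii) By (b) and \eqref{eq:crude},
\[
\|\delta\phi\|\lesssim r\,d^{-1/2}\sum_{i<j}(h_ih_j)^{k-1}(1+i+j)^\gamma\lesssim r\,d^{-1/2}h^{2k-2}.
\]
Square this bound and use $4k-4\ge2k$.
\end{proof}

\subsection{Smoothness above two}

When $k>2$, the map $A$ from Theorem~\ref{thm:weak} can be used without change.

\begin{theorem}\label{thm:smooth}
If $k>2$ and $\M\in\MM^k$, then there is an encoder $T:\M\to\R^d$ with
\[
\bigl|\|T(x)-T(x')\|^2-\|x-x'\|^2\bigr|\lesssim d^{-1/2-2k/m}\|x-x'\|^2\qquad\text{for all }x,x'\in\M.
\]
\end{theorem}

\begin{proof}
Use the weights \eqref{eq:weights1}. Since $\varphi(w)\lesssim w^2$,
\[
|E_{IJ}|\lesssim d^{-1/2}h^{2k}\,2^{-(k-2)(i+j)}(1+i+j)^6s_{IJ}^2.
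\]
Near pairs have $s_{IJ}\lesssim h_I$, so Lemma~\ref{lem:identity} gives $|Q_{IJ}|\lesssim r^2/s_{IJ}^2$ for both near and far pairs. The sum over $i$ and $j$ converges because $k>2$. Part (iii) of the lemma bounds the last term of \eqref{eq:identity}.
\end{proof}

\subsection{Bounded curvature}

At $k=2$ this sum diverges, and we need different weights. Informally, a pair matters in proportion to $(h_Ih_J/s_{IJ})^2$. Each of about $(\log d)^2$ pairs of levels contains about $u^{-m}$ pairs with $h_Ih_J/s_{IJ}\ge u$. Since about $d^2$ pairs can be preserved exactly, we set
\[
u=\Bigl(\frac{\log d}{d}\Bigr)^{2/m}.
\]
To avoid losing another logarithm when the levels are added up, we give priority to places where the coefficients are large at many scales. These are detected by
\[
\lambda_J^2=1+\sum_{I\succ J}a_I^2.
\]
We always have $\lambda_J^2\lesssim1+j$. The next lemma shows that $\lambda_J$ is bounded on average.

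\begin{lemma}\label{lem:moment}
If $k=2$, then $\sum_{J\in\I_j}\lambda_J^{2m}\lesssim h_j^{-m}$ for every $j$.
\end{lemma}

\begin{proof}
Since $\#\I_j\lesssim h_j^{-m}$, it suffices to bound
\[
h_j^m\sum_{J\in\I_j}(\lambda_J^2-1)^m\le m!\,h_j^m\sum a_{I_1}^2\cdots a_{I_m}^2.
\]
The last sum is over $J\in\I_j$ and $I_1,\dots,I_m\succ J$ with $h_{I_1}\ge\dots\ge h_{I_m}$. These conditions imply $\|p_{I_{l+1}}-p_{I_l}\|\le8C_0h_{I_l}$. By (c), summing $h_j^m$ over $J$ gives $O(h_{I_m}^m)$. By (e), summing $a_{I_m}^2h_{I_m}^m$ over $I_m$ gives $O(h_{I_{m-1}}^m)$. We continue in this way down to $I_1$. The final sum $\sum_Ia_I^2h_I^m$ is $O(1)$, again by (e).
\end{proof}

\begin{theorem}\label{thm:critical}
If $\M\in\MM^2$, then there is an encoder $T:\M\to\R^d$ with
\[
\bigl|\|T(x)-T(x')\|^2-\|x-x'\|^2\bigr|\lesssim d^{-1/2}\Bigl(\frac{\log d}{d}\Bigr)^{4/m}\|x-x'\|^2\qquad\text{for all }x,x'\in\M.
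\]
\end{theorem}

\begin{proof}
\emph{Step 1: the weights.} Give the pair $(c_I,c_J)$ the weight
\[
w_{IJ}=\frac{u\,s_{IJ}}{h_I\lambda_I\,h_J\lambda_J}.
\]
For $J\in\I_j$ and $0\le i\le j$, let $H_{J,i}=\sum_{h_I\ge h_i}c_I\nabla^2\psi_I(p_J)$. By (b) and (d), this $\R^D$-valued bilinear form has norm $O(1)$ and depends only on the projections of its arguments onto $U$. We add the pairs $(H_{J,i}[e,e'],c_J)$ with weight $u/h_j$, where $e$ and $e'$ range over an orthonormal basis of $U$.

We verify \eqref{eq:count}. Fix two levels $i,j$, and count the pairs with $w_{IJ}\le t$ and $\lambda_I\ge\lambda_J$. They satisfy $h_j\le s_{IJ}\le th_ih_j\lambda_I^2/u$. By (c) and Lemma~\ref{lem:moment}, their number is
\[
\lesssim\sum_{I\in\I_i}\bigl(th_i\lambda_I^2/u\bigr)^m\lesssim(t/u)^m.
\]
The case $\lambda_I\le\lambda_J$ is symmetric. The added pairs with given $(i,j)$ and weight at most $t$ also number $\lesssim(t/u)^m$, since they require $h_j\ge u/t$.

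If $i\le j$, then every weight of either kind is $\gtrsim u/((1+j)h_j)$. A weight at most $t$ therefore forces $j\lesssim\log d\cdot\log(2+t)$. The total count is
\[
\lesssim(\log d)^2\log^2(2+t)\,(t/u)^m=d^2t^m\log^2(2+t),
\]
which proves \eqref{eq:count}. Let $A$ be given by Proposition~\ref{prop:priority}, and define $T$ by \eqref{eq:encoder}.

A near pair has $w_{IJ}\le4C_0u/h_j$. Writing $\theta_j=d^{-1/2}h_j^2\,\varphi(4C_0u/h_j)$, we obtain
\begin{equation}\label{eq:near}
|E_{IJ}|\lesssim h_i^2\theta_j\quad\text{for }I\succ J,\qquad
|E(H_{J,i}[y,y'],c_J)|\lesssim\theta_j\|y\|\|y'\|\quad\text{for }y,y'\in\R^D.
\end{equation}
Since $u\lesssim h$, the first bound implies \eqref{eq:crude} for near pairs. Thus $\|\delta\phi\|^2\lesssim d^{-1/2}h^4r^2\lesssim d^{-1/2}u^2r^2$. It remains to bound the sum in \eqref{eq:identity} by $O(d^{-1/2}u^2r^2)$.

\medskip
\emph{Step 2: near pairs.} Fix $J\in\I_j$ with $\delta\psi_J\ne0$, and let $\bar r=r+h_j$. We claim that
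\begin{equation}\label{eq:claim}
\Bigl|\sum_{I\succ J,\ h_I>h_J}E_{IJ}R_{IJ}\Bigr|\lesssim\theta_j\,r\bar r.
\end{equation}
For the levels with $h_i\le\bar r$, use $|R_{IJ}|\lesssim r/h_i$. By \eqref{eq:near}, these levels contribute $\lesssim\theta_jr\sum_{h_i\le\bar r}h_i\lesssim\theta_jr\bar r$.

The remaining levels, if there are any, are $0\le i\le i_0$ for some $i_0<j$. Put $y=\frac12(x+x')-p_J$, so that $\|y\|\lesssim\bar r$. Expanding $\nabla\psi_I$ about $p_J$ and integrating from $x'$ to $x$ gives
\[
R_{IJ}=\nabla^2\psi_I(p_J)[v,y]+O(r\bar r^2/h_i^3).
\]
The remainders contribute $\lesssim\theta_jr\bar r^2\sum_{h_i>\bar r}h_i^{-1}\lesssim\theta_jr\bar r$. Far pairs have $\nabla^2\psi_I(p_J)=0$, so the main terms add up to exactly $E(H_{J,i_0}[v,y],c_J)$. By \eqref{eq:near}, this is $O(\theta_jr\bar r)$, and \eqref{eq:claim} follows.

Multiplying \eqref{eq:claim} by $|\delta\psi_J|\lesssim r/\bar r$ gives $O(\theta_jr^2)$. The near pairs with $h_I=h_J$ obey the same bound, by \eqref{eq:near} and Lemma~\ref{lem:identity}(i). There are $O(1)$ relevant $J$ at each level. By \eqref{eq:lacunary}, the near pairs contribute in total
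\[
\lesssim r^2\sum_j\theta_j\lesssim d^{-1/2}u^2r^2.
\]

\emph{Step 3: far pairs.} Let $\bar a_i$ be the largest $a_I$ over the $I\in\I_i$ that touch $x$, and let $\bar a_i=0$ if there are none. Choose a constant $0<\kappa\le1$ with $\kappa a_I^2\le1$ for all $I$, and put
\[
S_i^2=1+\kappa\sum_{l\le i}\bar a_l^2.
\]
Then $S_{i+1}\le\sqrt2\,S_i$, and $\lambda_I\ge S_i$ whenever $I\in\I_i$ touches $x$. Also,
\begin{equation}\label{eq:square}
\kappa\sum_i\frac{\bar a_i^2}{S_i^4}\le\int_1^\infty\frac{dt}{t^2}=1.
\end{equation}
Define $\bar a_j'$ and $S_j'$ in the same way at $x'$.

By Lemma~\ref{lem:identity}(ii) and the symmetry of $E$, it suffices to sum $|E_{IJ}|$ over all pairs such that $I$ touches $x$, $J$ touches $x'$, and $s_{IJ}\le2r$. For these pairs,
\[
w_{IJ}\le\bar w_{ij}:=\frac{2ur}{h_iS_i\,h_jS_j'}.
\]
Their total is therefore at most a constant times
\[
d^{-1/2}\sum_{i,j}\bar a_i\bar a_j'h_i^2h_j^2\,\varphi(\bar w_{ij})
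=4d^{-1/2}u^2r^2\sum_{i,j}\frac{\bar a_i}{S_i^2}\cdot\frac{\varphi(\bar w_{ij})}{\bar w_{ij}^2}\cdot\frac{\bar a_j'}{(S_j')^2}.
\]
Increasing $i$ or $j$ by one multiplies $\bar w_{ij}$ by at least $\sqrt2$. By \eqref{eq:lacunary}, the matrix $(\varphi(\bar w_{ij})/\bar w_{ij}^2)$ has bounded row and column sums, so Schur's test bounds its norm on $\ell^2$. Together with \eqref{eq:square}, this shows that the last double sum is $O(1)$.
\end{proof}

\section{Lower Bounds for Arbitrary Encoders}\label{sec:lower}

All our examples are graphs over one fixed manifold. Let $\Sigma\subset\R^{m+1}$ be a closed smooth hypersurface containing the flat piece $[-1,2]^m\times\{0\}$. Given a vector-valued function $g$ supported in $[0,1]^m$, extend it by zero to $\Sigma$ and set
\[
\M_g=\{(z,g(z)):z\in\Sigma\}.
\]
Our functions will satisfy $\|g\|_{\mathcal H^k}\le C(m,k)$. Near the unit cube, $\M_g$ is a graph over $\R^m$, and elsewhere it coincides with $\Sigma$. So $\M_g\in\MM^k$ under the assumption on the parameters in Section~\ref{sec:notation}.

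The notation in this section is independent of Sections~\ref{sec:encoder} and~\ref{sec:upper}. The letters $I,J$ now denote subcubes of $[0,1]^m$, and $h_I$ is the side length of $I$. For a function $\psi$ on the unit cube, $\psi_I$ is its translated and dilated copy on $I$, extended by zero.

\subsection{The GME cost}\label{sec:lower-gme}

Bumps at a single scale already force the rate in Theorem~\ref{thm:main}(i).

\begin{theorem}\label{thm:lower-gme}
For every $k>1$ there is $\M\in\MM^k$ such that, with $\mu$ its normalized volume measure, every measurable $T:\M\to\R^d$ satisfies $\GME(T,\mu)\gtrsim d^{-1-4k/m}$.
\end{theorem}

\begin{proof}
Let $b$ be the least integer with $n:=b^m\ge2(d+m+3)$. Divide the unit cube into $n$ cubes $I$ of side $1/b$. Take orthonormal vectors $e_I$ and a fixed nonzero smooth function $\psi$ supported in the open unit cube. Set $g=b^{-k}\sum_I\psi_Ie_I$ and $\M=\M_g$.

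Write $\GME(T,\mu)=\epsilon^2$. We may assume $\epsilon^2\le c/n$ for a small constant $c$, since otherwise the claim holds. By Fubini's theorem, there is a point $x_0$ for which the integrand of the cost at $(x,x_0)$ has $\mu$-mean at most $\epsilon^2$. Define $R$ by $1+R^2=e(1+\diam(\M)^2)$, and let $\Omega=\{x:\|T(x)-T(x_0)\|\le R\}$. The integrand at $(x,x_0)$ exceeds $1$ outside $\Omega$, so $\mu(\Omega^c)\le\epsilon^2$.

On $\Omega^2$, both squared distances are bounded by $4R^2$. By the mean value theorem, the kernel $F(x,x')=\|T(x)-T(x')\|^2-\|x-x'\|^2$ satisfies $\|F\|_{L^2(\Omega^2,\mu^2)}\lesssim\epsilon$. Expanding the squares, we see that $F-2\langle g(z),g(z')\rangle$ is a kernel of rank at most $d+m+3$.

The bumps have disjoint supports. So the operator on $L^2(\Omega,\mu)$ with kernel $\langle g(z),g(z')\rangle$ has the $n$ eigenvalues $b^{-2k}\int_\Omega\psi_I^2\,d\mu$. Each of them is $\gtrsim b^{-2k}/n$ when $c$ is small. The Eckart--Young theorem now gives
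\[
\epsilon^2\gtrsim(n-d-m-3)\,b^{-4k}n^{-2}\gtrsim d^{-1-4k/m}.\qedhere
\]
\end{proof}

\subsection{The strict distortion}\label{sec:lower-strict}

To separate the strict condition from the weak one, we use bumps at about $\log d$ scales, and let many bumps point in the same direction. Even a nonlinear encoder must give such bumps nearly the same image, which limits the information it can store. We then show that the strict condition requires more information than this.

\begin{theorem}\label{thm:lower-strict}
For $1<k\le2$,
\[
\Ds(d)\gtrsim d^{-1/2}\Bigl(\frac{\log d}{d}\Bigr)^{2k/m}d^{(2-k)/(500m)}.
\]
\end{theorem}

We first describe the construction.

\paragraph{Bumps and test functions.}
Divide the unit cube into $6^m$ children of side $1/6$, and define
\[
\omega(z)=\frac{(-1)^t}{10}\binom5t\quad\text{if }\lfloor6z_1\rfloor=t,\qquad
\psi(z)=\omega(z)\prod_{l=1}^m\{6z_l\}^2(1-\{6z_l\})^2,
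\]
where $\{\cdot\}$ is the fractional part. The function $\omega$ is bounded by $1$ and constant on each child. Its values form a fifth difference, so it is orthogonal to all polynomials of degree at most $4$ in $z_1$. The function $\psi$ has mean zero and equals such a polynomial on each child, and its extension by zero has a Lipschitz gradient. It follows that, for any two $6$-adic cubes $I$ and $J$,
\begin{equation}\label{eq:biorth}
\frac1{|I|}\int\omega_I\psi_J=\begin{cases}\kappa_0,&I=J,\\0,&I\ne J,\end{cases}\qquad\kappa_0:=\int\omega\psi>0.
\end{equation}

\paragraph{Labels.}
For a large integer $L$, put
\[
\ell=\lfloor L/1000\rfloor,\quad q=6^{mL},\quad n=\ell q,\quad
\mathcal A=\{\ell+1,\dots,2\ell\},\quad\mathcal B=\{2\ell+1,\dots,3\ell\}.
\]
A cube of \emph{level} $i$ is a $6$-adic cube of side $6^{-L-i}$. It is specified by its digits $\xi_1,\dots,\xi_{L+i}\in(\mathbb Z/6\mathbb Z)^m$, listed from coarse to fine. We give it the label
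\[
\lab I=\begin{cases}(i;\ \xi_{i+1},\dots,\xi_{i+L}),&i\in\mathcal A,\\
(i;\ \xi_1+\xi_{1+i},\dots,\xi_L+\xi_{L+i}),&i\in\mathcal B.\end{cases}
\]
There are $q$ labels at each level, and $n$ labels of each of the two types. They are chosen so that every pair of labels of different types occurs on two nearby cubes.

\begin{lemma}\label{lem:labels}
Let $i\in\mathcal A$, $j\in\mathcal B$ and $0\le s\le i+j$. Let $\mathcal P^s_{ij}$ be the set of pairs $(I,J)$ of levels $(i,j)$ that lie in a common $6$-adic cube of side $6^{-s}$. If $(I,J)$ is uniform in $\mathcal P^s_{ij}$, then $(\lab I,\lab J)$ is uniform among the $q^2$ pairs of labels of these levels.
\end{lemma}

\begin{proof}
The set $\mathcal P^s_{ij}$ is a group under digitwise addition, and the map to the label strings is a homomorphism. So it suffices to show that this map is onto. It is enough to treat the smallest of the groups, which has $s=i+j$. That group has $2L$ free digits and hence $q^2$ elements, so we need only check injectivity.

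The label of $I$ reveals the common digits in positions $i+1,\dots,i+j$. These are $j$ consecutive digits of $J$, so together with the label of $J$ they determine all digits of $J$. The first $i$ digits of $J$ are the remaining digits of $I$.
\end{proof}

\paragraph{The manifolds.}
There is an absolute constant $C_1\ge1$ such that at least half of the matrices $\sigma\in\{\pm1\}^{n\times n}$ satisfy $\|\sigma\|_{\rm op}\le C_1\sqrt n$ \cite[Section 4.4]{vershynin}. For each such $\sigma$, choose unit vectors $e_a\in\R^{2n}$, indexed by the $2n$ labels, with Gram matrix
\[
\Gamma_\sigma=\begin{pmatrix}\mathrm{Id}&\sigma/(C_1\sqrt n)\\ \sigma^\top/(C_1\sqrt n)&\mathrm{Id}\end{pmatrix},\qquad0\preceq\Gamma_\sigma\preceq2\,\mathrm{Id}.
\]
The two blocks correspond to the two types of label. Summing over all cubes with level in $\mathcal A\cup\mathcal B$, define
\[
g_\sigma=\ell^{-1/2}\sum_Ih_I^k\,\psi_I\,e_{\lab I}.
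\]
Since $k\le2$, each level of the sum has $\mathcal H^k$ norm at most $C(m,k)$. Different levels of the same type take values in orthogonal subspaces. Hence $\|g_\sigma\|_{\mathcal H^k}\le2C(m,k)$, and $\M_{g_\sigma}\in\MM^k$.

We will use the following covering estimate, proved in Appendix~\ref{app:entropy}. Related bounds for Gram matrices appear in \cite{ak}.

\begin{lemma}\label{lem:entropy}
Let $0<\eta\le1$ and $d\le n$. The positive semidefinite $2n\times2n$ matrices of rank at most $d$ and trace at most $8n$ can be partitioned into at most $\exp\bigl(Cnd\log\frac{2n}{\eta d}\bigr)$ sets of Frobenius diameter at most $\eta\sqrt n$, where $C$ is absolute.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower-strict}]
Let $\eta=1/(8C_1)$. Choose a constant $0<c_1\le1$ so small that the number of sets in Lemma~\ref{lem:entropy} is at most $e^{n^2/100}$ whenever $d\le c_1n$. Take the least $L$ for which $d\le c_1n$. Then
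\[
n\asymp d,\qquad\ell\asymp\log d,\qquad6^{-L}\asymp(\log d/d)^{1/m},\qquad6^{3\ell}\gtrsim d^{1/(500m)}.
\]
Suppose that every $\M_{g_\sigma}$ has an encoder $T_\sigma$ into $\R^d$ with relative error at most $\epsilon$ in all squared distances. If $\Ds(d)<\alpha-1\le1$, this holds with $\epsilon=3(\alpha-1)$. It therefore suffices to prove that
\[
\epsilon\gtrsim\epsilon_0:=n^{-1/2}\,6^{-2kL}\,6^{3(2-k)\ell}.
\]
We may assume $\epsilon\le\epsilon_0$. For $z,z'\in[0,1]^m$, write $x(z)=(z,g_\sigma(z))$ and
\[
F_\sigma(z,z')=\|T_\sigma(x(z))-T_\sigma(x(z'))\|^2-\|x(z)-x(z')\|^2.
\]
Then $|F_\sigma(z,z')|\lesssim\epsilon\|z-z'\|^2$. For any kernel $F$, let
\[
F[I,J]=\frac1{|I||J|}\iint F(z,z')\,\omega_I(z)\,\omega_J(z')\,dz\,dz'.
\]

\emph{Step 1: equal labels have nearly equal images.} Define $y_I\in\R^d$ by
\[
\frac1{|I|}\int\omega_I(z)\,T_\sigma(x(z))\,dz=\kappa_0\ell^{-1/2}h_I^k\,y_I.
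\]
The function $\omega$ annihilates affine functions. Expanding the squares in $F_\sigma$ and using \eqref{eq:biorth}, we obtain
\begin{equation}\label{eq:coeff}
F_\sigma[I,J]=2\kappa_0^2\ell^{-1}(h_Ih_J)^k\bigl(\Gamma_\sigma(\lab I,\lab J)-\langle y_I,y_J\rangle\bigr).
\end{equation}
We have $\ell\le6^{m\ell}\le n^{1/1000}$. Thus, for all $I$ and $J$,
\[
\bigl|\Gamma_\sigma(\lab I,\lab J)-\langle y_I,y_J\rangle\bigr|\lesssim\epsilon_0\ell\,6^{2k(L+3\ell)}\le n^{-1/2}\ell\,6^{12\ell}\le n^{-0.48}.
\]
For large $d$, it follows that $\|y_I\|\le2$, and that $\|y_I-y_J\|\le n^{-1/5}$ whenever $\lab I=\lab J$.

For each label $a$, choose one cube with that label and call its vector $\bar y_a$. Let $G_\sigma$ be the Gram matrix of these $2n$ vectors, and write
\[
\langle y_I,y_J\rangle=G_\sigma(\lab I,\lab J)+Z_\sigma(I,J).
\]
The matrix $G_\sigma$ has rank at most $d$ and trace at most $8n$. The number of cubes is $N\le2q\,6^{3m\ell}\le2n^{1.003}$. Since
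\[
Z_\sigma(I,J)=\langle y_I-\bar y_{\lab I},y_J\rangle+\langle\bar y_{\lab I},y_J-\bar y_{\lab J}\rangle,
\]
the $N\times N$ matrix $Z_\sigma$ has nuclear norm at most $4n^{-1/5}N$.

\medskip
\emph{Step 2: two different manifolds have nearly the same encoded Gram matrix.} Sudakov's inequality states that a set of Gaussian width $W$ can be covered by $\exp(CW^2/R^2)$ Euclidean balls of radius $R$ \cite[Section 7.4]{vershynin}. The unit ball of the nuclear norm has Gaussian width at most $2\sqrt N$. So the possible matrices $Z_\sigma$ can be partitioned into sets of Frobenius diameter at most $\eta q/\sqrt n$, where the logarithm of the number of sets is
\[
\lesssim n^{-2/5}N^3\cdot n/q^2=n^{-7/5}N^3\ell^2\lesssim n^{1.62}.
\]
Combining this with Lemma~\ref{lem:entropy} sorts the pairs $(G_\sigma,Z_\sigma)$ into at most $e^{n^2/50}$ classes. One class contains at least $2^{n^2-1}e^{-n^2/50}$ of the matrices $\sigma$. By Hoeffding's inequality, a Hamming ball of radius $n^2/4$ contains at most $2^{n^2}e^{-n^2/8}$ matrices. Hence there are $\sigma,\sigma'$ that differ in at least $n^2/4$ entries and satisfy
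\begin{equation}\label{eq:close}
\|G_\sigma-G_{\sigma'}\|_F\le\eta\sqrt n,\qquad\|Z_\sigma-Z_{\sigma'}\|_F\le\eta q/\sqrt n.
\end{equation}

Let $F=F_\sigma-F_{\sigma'}$ and $\bar X=\Gamma_\sigma-\Gamma_{\sigma'}-G_\sigma+G_{\sigma'}$. By \eqref{eq:coeff},
\[
F[I,J]=2\kappa_0^2\ell^{-1}(h_Ih_J)^kX_{IJ},\qquad X_{IJ}=\bar X(\lab I,\lab J)-(Z_\sigma-Z_{\sigma'})(I,J).
\]
From now on $(i,j)$ ranges over $\mathcal A\times\mathcal B$. Let $\beta_{ij}$ be the mean of $|\bar X|$ over the labels of levels $(i,j)$, and let $\beta^s_{ij}$ be the mean of $|X_{IJ}|$ over $\mathcal P^s_{ij}$.

On the off-diagonal block, the mean of $|\Gamma_\sigma-\Gamma_{\sigma'}|$ is at least $1/(2C_1\sqrt n)=4\eta/\sqrt n$. By \eqref{eq:close} and the Cauchy--Schwarz inequality, the mean of $|G_\sigma-G_{\sigma'}|$ there is at most $\eta/\sqrt n$. Likewise, the mean of $|Z_\sigma-Z_{\sigma'}|$ over $\mathcal P^s_{ij}$ is at most $\eta/\sqrt n$, because this set has at least $q^2$ elements. With Lemma~\ref{lem:labels}, we conclude that
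\begin{equation}\label{eq:beta}
\sum_{i,j}\beta_{ij}\ge\frac{3\eta\ell^2}{\sqrt n},\qquad|\beta^s_{ij}-\beta_{ij}|\le\frac{\eta}{\sqrt n}\quad\text{for all }s\le i+j.
\end{equation}

\emph{Step 3: the errors at different levels add up.} Fix $3\ell+2\le s\le5\ell$ and a $6$-adic cube $\Omega$ of side $6^{-s}$. For each $i\in\mathcal A$ with $s-i\in\mathcal B$, define on $\Omega^2$
\[
f_i(z,z')=\sum_{I,J}\sign(F[I,J])\,\omega_I(z)\,\omega_J(z'),
\]
where the sum is over $I,J\subset\Omega$ of levels $(i,s-i)$. Then $|f_i|\le1$, so the Riesz product $\Pi=\prod_i(1+f_i)$ is nonnegative. Grouping its terms by their first and last factors gives
\[
\Pi=1+\sum_if_i+\sum_{i<i'}f_if_{i'}\prod_{i<l<i'}(1+f_l).
\]
Each function $\omega_I$ is constant on every strictly smaller $6$-adic cube. Consequently, on a product $I\times J$ of levels $(i',s-i)$, the term indexed by $(i,i')$ equals $\omega_I(z)\omega_J(z')$ times a constant of modulus at most $2^{i'-i-1}$.

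In particular, $\Pi$ has mean $1$ on $\Omega^2$. So the mean of $F\Pi$ is at most $\sup_{\Omega^2}|F|\lesssim\epsilon\,6^{-2s}$. We evaluate this mean term by term, average over $\Omega$, and divide by $2\kappa_0^2\ell^{-1}6^{-k(2L+s)}$. With $t=i'-i$, the result is
\[
\sum_{i+j=s}\beta^s_{ij}-\sum_{t\ge1}2^{t-1}6^{-kt}\sum_{i+j=s+t}\beta^s_{ij}\le C\epsilon\,\ell\,6^{2kL}\,6^{-(2-k)s}.
\]
Now sum over the fewer than $2\ell$ values of $s$, each of which exceeds $3\ell$. We have $\sum_{t\ge1}2^{t-1}6^{-kt}\le1/4$. By \eqref{eq:beta}, the left sides therefore add up to at least
\[
\sum_{i,j}\Bigl(\beta_{ij}-\frac\eta{\sqrt n}\Bigr)-\frac14\sum_{i,j}\Bigl(\beta_{ij}+\frac\eta{\sqrt n}\Bigr)\ge\frac{\eta\ell^2}{\sqrt n}.
\]
The right sides add up to at most $2C\epsilon\,\ell^2\,6^{2kL}6^{-3(2-k)\ell}$. Hence $\epsilon\gtrsim\epsilon_0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

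We compared the three notions of geometry preservation in the GPE framework by the latent dimension that each requires in the worst case. Passing from the weak condition to the GME cost saves only a constant factor. Passing from the strict condition to the weak one saves a constant factor above smoothness two, an explicit logarithmic factor at bounded curvature, and at least a polynomial factor below it.

For $1<k<2$ we proved only a lower bound on the strict distortion, and the exact exponent remains open. Our constants depend on $m$ and on the geometric parameters, so the improvement over random projections applies when the distortion is small relative to these. Finally, the results concern the best possible encoders. Whether a network trained on the GME cost attains the same rates is a separate question.

\appendix

\section{Proof of Proposition~\ref{prop:priority}}\label{app:priority}

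The following lemma is \cite[Proposition 3.1]{jain} with unequal barriers, as in \cite{lm}. The argument is Jain's, and we include it because we need the unequal version.

\begin{lemma}\label{lem:walk}
Let $y_1,\dots,y_N\in\R^n$, and let $b_l\ge0$ satisfy $\sum_le^{-b_l^2/80}\le n^2/64$. Then there is a symmetric matrix $X$ with $\|X\|_{\rm op}\le1$, with at least $n/8$ eigenvalues equal to $-1$, and with $|\langle Xy_l,y_l\rangle|\le b_ln^{-1/2}\|y_l\|^2$ for all $l$.
\end{lemma}

\begin{proof}
We may assume $\|y_l\|=1$. Call $l$ tight if $|\langle Xy_l,y_l\rangle|=b_l/\sqrt n$, and let $W$ be the orthogonal complement of the $\pm1$ eigenspaces of $X$. Start from $X=0$. Run standard Brownian motion, for the Frobenius norm, in the space of symmetric matrices $Y$ supported on $W$ with $\langle Yy_l,y_l\rangle=0$ for all tight $l$. Update this space whenever a new eigenvalue reaches $\pm1$ or a new index becomes tight. There are finitely many updates, and all the required inequalities hold throughout. Stop when $\dim W\le3n/4$, when at least $n^2/16$ indices are tight, or at time $40/n$.

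Until the process stops, it moves in more than $9n^2/32-n^2/16>n^2/5$ dimensions. Since $\|X\|_F^2\le n$, the It\^o isometry shows that it runs until time $40/n$ with probability at most $1/8$.

Each $\langle Xy_l,y_l\rangle$ is a continuous martingale with quadratic variation at most $40/n$. So $l$ becomes tight with probability at most $2e^{-b_l^2/80}$, and this is trivially true if $b_l=0$. By Markov's inequality, the second stopping condition occurs with probability at most $1/2$.

Thus, with positive probability, $X$ ends with at least $n/4$ eigenvalues in $\{\pm1\}$. Replace $X$ by $-X$ if necessary.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:priority}]
Let $d'=\lfloor d/2\rfloor$. We first claim that, for any sequence $y_1,y_2,\dots\in\R^D$, there is a linear map $B:\R^D\to\R^{d'}$ with
\begin{equation}\label{eq:sequence}
\bigl|\|By_l\|^2-\|y_l\|^2\bigr|\le\frac{C}{\sqrt{d'}}\,\mathbf 1_{\{l>d'^2/128\}}\log^\gamma\Bigl(2+\frac{l}{d'^2}\Bigr)\|y_l\|^2\qquad\text{for all }l.
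\end{equation}
It suffices to treat finite sequences. Indeed, finitely many of the $y_l$ span the rest. The maps obtained for the initial segments are therefore bounded on that span, and a subsequence converges there.

Start with $B$ equal to the identity. While the range of $B$ has dimension $n>d'$, apply Lemma~\ref{lem:walk} in that range to the vectors $By_l$, with
\[
b_l=0\quad\text{for }l\le n^2/128,\qquad b_l^2=160\log(256\,l/n^2)\quad\text{for }l>n^2/128.
\]
Since $\sum_{l>a}l^{-2}\le2/a$, we have $\sum_le^{-b_l^2/80}\le n^2/128+n^2/256$, as required. Replace $B$ by $(\mathrm{Id}+X)^{1/2}B$. This lowers the rank to at most $7n/8$.

The norm of $By_l$ never changes if $l\le d'^2/128$. For any other $l$, put $\zeta_l=C\sqrt{\log(2+l/d'^2)/d'}$. Number the steps $t=0,1,\dots$ backwards from the last one. The rank before step $t$ is at least $(8/7)^td'$. So this step multiplies $\|By_l\|^2$ by a factor $1+e_t$ with $|e_t|\le\min\{1,(7/8)^{t/2}\zeta_l\}$. Hence $\sum_t|e_t|\le C'\log(1+\zeta_l)$ for an absolute constant $C'\ge1$, and
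\[
\Bigl|\prod_t(1+e_t)-1\Bigr|\le(1+\zeta_l)^{C'}-1\le C''(\zeta_l+\zeta_l^{C'}).
\]
This gives \eqref{eq:sequence} with $\gamma=C'/2$.

Now let $P$ be the orthogonal projection onto $V^\perp$. Discard the pairs with $Pa=0$ or $Pb=0$, and list the others in order of increasing weight. Replace each pair by the two vectors $Pa/\|Pa\|\pm Pb/\|Pb\|$. By \eqref{eq:count}, a pair of weight $w$ occupies positions at most $2Kd^2(w+w^{m+1})$. Take $B$ from \eqref{eq:sequence}, and set $Ax=(x-Px,BPx)\in V\oplus\R^{d'}$, a space of dimension at most $d$. Then $E(a,b)=\langle BPa,BPb\rangle-\langle Pa,Pb\rangle$, and polarization gives the stated bound.
\end{proof}

\section{Proof of Lemma~\ref{lem:wavelet}}\label{app:wavelet}

We use compactly supported orthonormal tensor-product wavelets on $\R^m$, of smoothness greater than $\max\{3,k\}$ \cite{daubechies,meyer}. Let $\Psi_I$ be a wavelet of dyadic scale $h_I$, normalized so that $\|\Psi_I\|_{L^2}^2=h_I^m$, and let $c_I(f)=h_I^{-m}\int f\Psi_I$. Let $P_s$ be the projection onto the scaling functions of scale $s$. We need the following standard facts from these references.
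\begin{itemize}
\item The wavelets are orthogonal to polynomials of degree at most $k$, and $P_s$ reproduces these polynomials.
\item We have $P_{s/2}f-P_sf=\sum_{h_I=s}c_I(f)\Psi_I$. For continuous compactly supported $f$, the functions $P_sf$ converge uniformly to $f$ as $s\to0$.
\item For $f\in H^2(\R^m)$,
\begin{equation}\label{eq:bessel}
\sum_Ih_I^{m-4}\|c_I(f)\|^2\lesssim\sum_{l,l'}\|\partial_l\partial_{l'}f\|_{L^2}^2.
\end{equation}
\end{itemize}
Summing over coordinates shows that \eqref{eq:bessel} holds for $\R^D$-valued $f$ with the same constant.

\begin{proof}[Proof of Lemma~\ref{lem:wavelet}]
With the notation of Definition~\ref{def:class}, let $\Phi_\nu(\xi)=p_\nu+\xi+F_\nu(\xi)$, and let $\xi_\nu(x)$ be the projection of $x-p_\nu$ onto $U_\nu\cong\R^m$. Take smooth nonnegative radial cutoffs that equal $1$ on $B(p_\nu,r_0)$ and are supported in $B(p_\nu,2r_0)$. Dividing by their sum gives a partition of unity $\chi_\nu$ on $\M$. Take also radial cutoffs $\tilde\chi_\nu$ that equal $1$ on $B(p_\nu,3r_0)$ and are supported in $B(p_\nu,4r_0)$. The derivatives of radial cutoffs are bounded independently of $D$.

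Define $f_\nu(\xi)=\chi_\nu(\Phi_\nu(\xi))(\Phi_\nu(\xi)-p_\nu)$ when $\Phi_\nu(\xi)\in B(p_\nu,4r_0)$, and $f_\nu(\xi)=0$ otherwise. Then $\|f_\nu\|_{\mathcal H^k}\lesssim1$, the support of $f_\nu$ lies in $B(0,2r_0)$, and
\begin{equation}\label{eq:charts}
x=\sum_\nu\chi_\nu(x)p_\nu+\sum_\nu\tilde\chi_\nu(x)f_\nu(\xi_\nu(x))\qquad\text{for }x\in\M.
\end{equation}
Let $U=\sum_\nu U_\nu$. Let $V$ be spanned by $U$, the points $p_\nu$, and the vector coefficients of the functions $P_hf_\nu$ in the scaling basis. Then $\dim V\lesssim h^{-m}$ for $h\le1$, so some dyadic $h\asymp d^{-1/m}$ gives $\dim V\le d/2$.

An index $I\in\I_i$ consists of a chart $\nu$ and a wavelet of scale $h_i$ whose support meets $\supp f_\nu$. Choose a point $\xi_I$ in this intersection, and put
\[
c_I=c_I(f_\nu),\qquad p_I=\Phi_\nu(\xi_I),\qquad\psi_I=\tilde\chi_\nu\cdot(\Psi_I\circ\xi_\nu).
\]

(a) Subtracting a Taylor polynomial of $f_\nu$ at $\xi_I$ gives $\|c_I\|\lesssim h_I^k$. The expansion follows from \eqref{eq:charts}.

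(b) The derivative bounds follow from the product rule. If $x\in\M\cap\supp\psi_I$, then $x=\Phi_\nu(\xi_\nu(x))$ and $\xi_\nu(x)\in\supp\Psi_I$. Hence $\|x-p_I\|\lesssim h_I$. For large $d$, this implies $\tilde\chi_\nu=1$ near $x$. So $\psi_I$ depends near $x$ only on $\xi_\nu$.

(c) The map $\xi_\nu$ is $1$-Lipschitz and sends $p_I$ to $\xi_I\in B(0,2r_0)$. The bound follows by counting lattice points.

(d) Each chart contributes either zero or the Hessian of $(P_{h_i/2}f_\nu-P_hf_\nu)\circ\xi_\nu$ at $x$. It is therefore enough to bound $\nabla^2P_sf_\nu(\xi)$. Since $P_s$ reproduces affine maps, we may first subtract the affine Taylor polynomial of $f_\nu$ at $\xi$. The remainder is $O(s^2)$ within distance $O(s)$ of $\xi$. The twice differentiated kernel of $P_s$ is supported there and has $L^1$ norm $O(s^{-2})$.

(e) Applying \eqref{eq:bessel} to each $f_\nu$ gives $\sum_Ia_I^2h_I^m\lesssim1$. For $s\le1$, subtract from $f_\nu$ its affine Taylor polynomial at $\xi_\nu(x)$, and multiply by a cutoff at scale $Cs$ about that point. For a sufficiently large constant $C$, this leaves the coefficients in the sum unchanged. The new function has second derivatives $O(1)$ and is supported in a ball of radius $O(s)$. So \eqref{eq:bessel} bounds the sum by $O(s^m)$.
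\end{proof}

\section{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}

\begin{proof}
The $t$-th largest eigenvalue of such a matrix $G$ is at most $8n/t$. Group the eigenvalues with $2^p\le t<2^{p+1}$, for $0\le p\le\log_2d$. This gives $G=\sum_pY_pY_p^\top$, where $Y_p$ is a $2n\times2^p$ matrix and $\|Y_p\|_{\rm op}\le R_p:=(8n2^{-p})^{1/2}$.

Let $\zeta_p=\eta\,2^{3p/2}/(64d\sqrt n)\le1$. By the usual volume argument, the operator norm ball of radius $R_p$ splits into at most $(3/\zeta_p)^{2n2^p}$ sets of diameter at most $2\zeta_pR_p$. If $Y$ and $Y'$ lie in the same set, then
\[
\|YY^\top-Y'Y'^\top\|_F\le2R_p\cdot2^{p/2}\cdot2\zeta_pR_p=\eta\sqrt n\,\frac{2^p}{2d}.
\]
These errors add up to at most $\eta\sqrt n$. The logarithm of the number of resulting classes is at most
\[
\sum_{0\le p\le\log_2d}2n2^p\Bigl(\log\frac{192\sqrt{n/d}}{\eta}+\frac32\log\frac d{2^p}\Bigr)\le Cnd\log\frac{2n}{\eta d}.\qedhere
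\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{alon} N.~Alon. Problems and results in extremal combinatorics I. \emph{Discrete Math.} 273, 2003.
\bibitem{ak} N.~Alon and B.~Klartag. Optimal compression of approximate inner products and dimension reduction. \emph{FOCS}, 2017.
\bibitem{bw} R.~Baraniuk and M.~Wakin. Random projections of smooth manifolds. \emph{Found. Comput. Math.} 9, 2009.
\bibitem{bfl} Y.~Bartal, O.~N.~Fandina and K.~G.~Larsen. Optimality of the Johnson--Lindenstrauss dimensionality reduction for practical measures. arXiv:2107.06626.
\bibitem{bony} J.-M.~Bony. Calcul symbolique et propagation des singularit\'es pour les \'equations aux d\'eriv\'ees partielles non lin\'eaires. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 14, 1981.
\bibitem{clarkson} K.~Clarkson. Tighter bounds for random projections of manifolds. \emph{SoCG}, 2008.
\bibitem{daubechies} I.~Daubechies. \emph{Ten Lectures on Wavelets}. SIAM, 1992.
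\bibitem{dirksen} S.~Dirksen. Dimensionality reduction with subgaussian matrices: a unified theory. \emph{Found. Comput. Math.} 16, 2016.
\bibitem{ew} A.~Eftekhari and M.~Wakin. New analysis of manifold embeddings and signal recovery from compressive measurements. \emph{Appl. Comput. Harmon. Anal.} 39, 2015.
\bibitem{federer} H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93, 1959.
\bibitem{fmn} C.~Fefferman, S.~Mitter and H.~Narayanan. Testing the manifold hypothesis. \emph{J. Amer. Math. Soc.} 29, 2016.
\bibitem{halasz} G.~Hal\'asz. On Roth's method in the theory of irregularities of point distributions. In \emph{Recent Progress in Analytic Number Theory}, vol.~2, Academic Press, 1981.
\bibitem{numax} C.~Hegde, A.~Sankaranarayanan, W.~Yin and R.~Baraniuk. NuMax: a convex approach for learning near-isometric linear embeddings. \emph{IEEE Trans. Signal Process.} 63, 2015.
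\bibitem{ist} M.~Iwen, B.~Schmidt and A.~Tavakoli. Lower bounds on the low-distortion embedding dimension of submanifolds of $\R^n$. arXiv:2105.13512.
\bibitem{jain} V.~Jain. The sharp dimension bound in the Johnson--Lindenstrauss lemma. arXiv:2608.13782.
\bibitem{ln} K.~G.~Larsen and J.~Nelson. Optimality of the Johnson--Lindenstrauss lemma. \emph{FOCS}, 2017.
\bibitem{gpe} W.~Lee, R.~C.~W.~O'Neill, D.~Zou, J.~Calder and G.~Lerman. Geometry-preserving encoder/decoder in latent generative models. arXiv:2501.09876.
\bibitem{gme} W.~Lee, Y.~Yang, D.~Zou and G.~Lerman. Monotone generative modeling via a Gromov-Monge embedding. arXiv:2311.01375.
\bibitem{lm} S.~Lovett and R.~Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.} 44, 2015.
\bibitem{matousek} J.~Matou\v{s}ek. Improved upper bounds for approximation by zonotopes. \emph{Acta Math.} 177, 1996.
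\bibitem{meyer} Y.~Meyer. \emph{Wavelets and Operators}. Cambridge University Press, 1992.
\bibitem{nsw} P.~Niyogi, S.~Smale and S.~Weinberger. Finding the homology of submanifolds with high confidence from random samples. \emph{Discrete Comput. Geom.} 39, 2008.
\bibitem{diffred} P.~Shukla, G.~R.~Gupta and K.~Dutta. DiffRed: dimensionality reduction guided by stable rank. \emph{AISTATS}, 2024.
\bibitem{talagrand} M.~Talagrand. The small ball problem for the Brownian sheet. \emph{Ann. Probab.} 22, 1994.
\bibitem{temlyakov} V.~Temlyakov. An inequality for trigonometric polynomials and its application for estimating the entropy numbers. \emph{J. Complexity} 11, 1995.
\bibitem{verma} N.~Verma. Distance preserving embeddings for general $n$-dimensional manifolds. \emph{J. Mach. Learn. Res.} 14, 2013.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
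\end{thebibliography}

\end{document}
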